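# Surplus Attacks in Value-Based Argumentation Frameworks: An ETH-Tight Bound

Claude

*Autonomous unpublished manuscript*

Abstract

*Bench-Capon showed that the status of an argument in a cycle with two values can be read from the parities of its chains. He met two obstacles to going further: disputes with more values, and arguments with more than one attacker. In this paper I determine what these obstacles cost. The surplus s of a framework is the number of attacks left uncounted when we count one attack on each attacked argument.*

*For frameworks with n arguments, no monochromatic cycles and any number of values, I decide objective and subjective acceptance in time $2^{O(s\log s)}n^{O(1)}$. The key result is a matching lower bound. Under the Exponential Time Hypothesis (ETH), time $2^{o(s\log s)}n^{O(1)}$ is impossible, even for trees in which just one argument has several attackers. I also give an unconditional example in which a summary recording acceptance under partial orders on the values needs exponentially many bits in s.*

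## 1. Introduction

A proposal to build a road may be opposed for the sake of the landscape, that objection answered for the sake of employment, and the answer challenged in its turn. So long as the exchange follows a single line, it is easy to see who will be persuaded. When there are several lines of objection they interact, even if they have no argument in common, because a listener must apply the same ranking of values to all of them.

Value-Based Argumentation Frameworks (*VAFs*) were introduced by Bench-Capon (2002) to study such disputes. He found that an argument can be *objectively acceptable*, that is, accepted under every ranking. For cycles with two values he identified these arguments by the parities of chains of arguments sharing a value. He then considered, case by case, what happens when an argument is attacked twice. He also gave a cycle with three values on which his rule fails, and left the polychromatic case for further work.

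Later work showed that the general problem is hard. Subjective acceptance is NP-complete and objective acceptance is coNP-complete (Dunne and Bench-Capon 2004), even on trees (Dunne 2007). The closest positive result is that of Dunne (2010), who obtained polynomial time for trees in which both the degree and the number of branching vertices are bounded. Kim, Ordyniak and Szeider (2011) found other tractable classes, all of which restrict how arguments may share values.

Here I leave the values unrestricted and measure the distance from Bench-Capon's cycles by the number $s$ of *surplus* attacks. A cycle has surplus zero. Dunne's trees have bounded surplus, once the arguments with no path to the argument in question are discarded. Examining all the combinations of chains takes time $n^{O(s)}$. I show that, on any attack graph without monochromatic cycles, this can be improved to a fixed polynomial multiplied by $2^{O(s\log s)}$. I then show that, under ETH, the exponent $s\log s$ can be improved by at most a constant factor. In particular, no method can pay only a constant factor in time for each additional attack. To my knowledge neither bound was previously known, even for trees.

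Section 2 gives the definitions. Section 3 translates *VAFs* into a problem about sequences of values, and gives the algorithm. Section 4 gives an example showing that these sequences have no short summary. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Value-Based Argumentation Frameworks and Their Surplus

**Definition 1:** A *VAF* is a tuple $\langle AR, attacks, V, val\rangle$, where $AR$ is a set of $n$ arguments, $attacks\subseteq AR\times AR$, and $val$ maps $AR$ onto a set $V$ of values. An *audience* is a strict total order $<$ on $V$, where $u<v$ means that $v$ is preferred. For that audience, $y$ *defeats* $z$ if $y$ attacks $z$ and $val(y)\ge val(z)$.

Throughout I make the usual assumption that no cycle of attacks is *monochromatic*, meaning that all its arguments have the same value. Values never increase along a defeat, so the defeat graph of every audience is then acyclic. It therefore has a unique preferred extension (Dung 1995), whose members I call *accepted*. An argument is accepted exactly when no accepted argument defeats it, and is *rejected* otherwise.

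**Definition 2:** An argument is *objectively acceptable* if every audience accepts it, *subjectively acceptable* if at least one does, and *indefensible* if none does. It is *acceptable with respect to* a strict partial order $P$ on $V$ if every audience extending $P$ accepts it.

The last notion makes precise the intermediate status which Bench-Capon proposed for parties who agree on only some comparisons.

**Definition 3:** The *surplus* of a *VAF* is
$$s=\sum_{y\in AR}\max(0,\,d(y)-1),$$
where $d(y)$ is the number of attackers of $y$.

If no argument has more than two attackers, $s$ is simply the number of arguments attacked twice. We shall need one auxiliary problem.

**Definition 4:** A *word* $W$ is a non-empty sequence of values in which consecutive values differ. For a given audience, $W$ *stops* at the largest $j$ such that $W[1]<\dots<W[j]$. A *stopping problem* consists of words $W_1,\dots,W_\ell$, a set $A_i$ of *permitted* positions for each $W_i$, and a strict partial order $P$ on the values. A *solution* is an audience extending $P$ for which every word stops at a permitted position.

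Unless it is mentioned, $P$ is empty. Logarithms are to base 2.

## 3. Properties of Polychromatic *VAFs*

If we follow attacks backwards from an argument, they succeed for as long as the values do not fall. The place where they first fall decides the effect of that line of argument. Lines may depend on one another, and I deal with this by guessing their effects and checking the guess, much as in the backdoor method of Ordyniak and Szeider (2011).

**Property 5:** *Given a VAF of surplus $s$ and an argument $x$, we can construct $2^\ell$ stopping problems on $\ell\le 2s+1$ words, each in polynomial time and each marked "accept" or "reject". Every audience solves exactly one of them, and its mark gives the status of $x$ for that audience.*

**Proof:** Call an argument a *junction* if it is $x$ or has at least two attackers. For each attack by an argument $y_1$ on a junction $y_0$, form a *line* $y_0,y_1,\dots,y_L$ into $y_0$ as follows. On reaching $y_i$, with $i\ge1$, end the line if $y_i$ is a junction, if it is unattacked, or if $i=n$. Otherwise let $y_{i+1}$ be its sole attacker. Lines may overlap.

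A junction with $d\ge2$ attackers has $d\le2(d-1)$ lines, and $x$ may contribute one more. So there are $\ell\le2s+1$ lines. The word of a line is $val(y_0),\dots,val(y_L)$, with each block of consecutive equal values written once.

Fix an audience. The *reach* of a line is the largest $p$ such that $y_i$ defeats $y_{i-1}$ for all $1\le i\le p$. If the word stops at $j$, then $y_p$ is the last argument in the $j$th block, so the stop determines the reach. Call the line *effective* if $p\ge1$ and $y_1$ is accepted. A junction is accepted exactly when no line into it is effective.

Suppose $p\ge1$. The statuses of $y_1,\dots,y_p$ alternate. Also $p<n$, since defeat is acyclic. So if $y_p$ is not a junction, it is unattacked or its sole attacker fails, and it is accepted.

Now let $E$ be any set of lines. Assume that a junction is accepted exactly when no line into it belongs to $E$. On this assumption, the preceding paragraph predicts from the stop of a line whether that line is effective. In the problem for $E$, permit a line in $E$ to stop where it is predicted effective, and any other line to stop where it is predicted ineffective. Mark the problem with the assumed status of $x$.

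An audience whose set of effective lines is $E$ solves this problem. Conversely, take a solution, and go through the junctions in a topological order of its defeat graph. For a line into $y_0$, the prediction uses the assumed status of at most one junction, $y_p$, which precedes $y_0$. By induction that assumption is correct. So the line is effective exactly when it belongs to $E$, and the assumed status of $y_0$ is correct too. Hence $E$ is the set of effective lines. ∎

A cycle has only one line, and we obtain a polychromatic form of the parity rule. Divide the cycle into *chains*, the maximal runs of arguments with one value, and number each chain in the direction of attack.

**Property 6:** *Let the VAF be a cycle with at least two values, and let $x$ be argument number $c_1$ of a chain with value $v_1$. Going backwards, let the preceding chains have lengths $c_2,c_3,\dots$ and values $v_2,v_3,\dots$. Let $r$ be greatest such that $v_1,\dots,v_r$ are distinct. Then $x$ is objectively acceptable exactly when $c_1$ is odd and $c_2,\dots,c_r$ are even. It is indefensible exactly when $c_1,\dots,c_r$ are all even.*

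**Proof:** The word cannot stop beyond $r$. It can be made to stop at any $j\le r$, by ranking $v_1<\dots<v_j$ above all other values. When it stops at $j$, the first argument of the $j$th chain is undefeated, and $x$ lies $c_1+\dots+c_j-1$ defeats further on. So $x$ is accepted exactly when $c_1+\dots+c_j$ is odd. ∎

With two values $r=2$, and we recover Bench-Capon's Property 15. His seven cycle has two blue, three red and two green arguments. Its first and third red arguments are objectively acceptable because both the other chains are even. Its first blue argument is not, because the odd red chain is met before blue recurs.

With several lines we must choose compatible stops. Trying every combination is unnecessary. It is enough to guess the *parity* of each stop, and the *order* of the values at which the words stop. The stops can then be found by moving only forwards, in a manner related to propagation for max-closed constraints (Jeavons and Cooper 1995).

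**Algorithm 7:** *ADVANCE*. The input is a stopping problem, a parity for each word, and a ranking of the words.

1) Remove from each $A_i$ the positions of the wrong parity. Fail if some $A_i$ is empty. Otherwise set $j_i:=\min A_i$.
2) Form a directed multigraph on $V$. Its *firm* arcs are $u\to v$ for each comparison $u<v$ in $P$, and $W_i[h]\to W_i[h+1]$ for each $i$ and $h<j_i$. Each word with $j_i<|W_i|$ also has a *stop arc* $W_i[j_i+1]\to W_i[j_i]$.
3) If the graph is acyclic, return an audience in which $u<v$ for every arc $u\to v$.
4) Choose a simple cycle. Fail if it has no stop arc.
5) Among the words with stop arcs on the cycle, take the highest ranked, $W_i$. Move $j_i$ to the next member of $A_i$, failing if there is none. Go to (2).

**Property 8:** *In a VAF with $n$ arguments, surplus $s$ and no monochromatic cycles, objective acceptance, subjective acceptance and acceptance with respect to a given partial order can be decided in time*
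$$4^{2s+1}(2s+1)!\;n^{O(1)}=2^{O(s\log s)}n^{O(1)}.$$

**Proof:** Each pass through step (5) increases some $j_i$, so a run of *ADVANCE* takes polynomial time. Any audience it returns is a solution. I claim that if a solution exists, then one of the $2^\ell\,\ell!$ possible runs succeeds.

Fix a solution $<$. Let $W_i$ stop at $j_i^*$, and put $t_i=W_i[j_i^*]$. Consider the run which uses the parities of the $j_i^*$ and ranks the words according to the $t_i$, breaking ties arbitrarily. We show that it maintains $j_i\le j_i^*$ for all $i$ and never fails. This is true of step (1).

While these inequalities hold, every firm arc agrees with $<$. So a cycle must contain a stop arc, and step (4) does not fail. Write the stop arc of $W_h$ as $b_h\to a_h$. Then
$$b_h<t_h.$$
Indeed, if $j_h=j_h^*$, this holds because $W_h$ stops there. Otherwise parity gives $j_h+1<j_h^*$, so $b_h$ precedes $t_h$ in the rising part of the word.

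Let $W_i$ be chosen in step (5). Follow the cycle from $a_i$ along firm arcs, possibly none, to the tail $b_h$ of the next stop arc. Here $h=i$ is possible. Since $W_i$ is ranked highest,
$$a_i\le b_h<t_h\le t_i.$$
Thus $a_i\ne t_i$, and so $j_i<j_i^*$. Step (5) therefore succeeds and preserves the inequalities. This proves the claim.

Now add the given partial order to each problem of Property 5, and solve them all. Some audience extending it accepts $x$ exactly when a problem marked "accept" is solvable. Every such audience does so exactly when no problem marked "reject" is solvable. ∎

For lower bounds we need the translation in the other direction. We may suppose that every value occurs in some word.

**Property 9:** *From $\ell\ge1$ words of total length $M$, with their permitted positions, we can construct in polynomial time a VAF with surplus $\ell-1$ and at most $5M$ arguments, including arguments $x$ and $x'$, such that:*

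i. *each audience accepts exactly one of $x$ and $x'$;*

ii. *for every partial order $P$ on the values of the words, some audience extending $P$ accepts $x$ if and only if the stopping problem with $P$ is solvable.*

*The attack graph is a tree. We may arrange either that only $x$ has more than one attacker, or that no argument has more than two.*

**Proof:** Take a new value $\bot$. For each word $W_i$ build a path of attacks ending at an argument $y_i$ with value $\bot$. Going backwards from $y_i$, the path has $c_1$ arguments with value $W_i[1]$, then $c_2$ with value $W_i[2]$, and so on. Choose each $c_j\in\{1,2\}$ in turn so that $c_1+\dots+c_j$ is odd exactly when $j\in A_i$.

If $W_i[1]<\bot$, then $y_i$ is accepted. Otherwise let $W_i$ stop at $j$. The argument at distance $c_1+\dots+c_j$ from $y_i$ is undefeated, and statuses alternate from there. So $y_i$ is rejected exactly when $\bot<W_i[1]$ and $W_i$ stops at a permitted position.

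Let every $y_i$ attack $x$, and let $x$ attack $x'$, giving both $x$ and $x'$ the value $\bot$. Then $x$ is accepted exactly when every $y_i$ is rejected. An audience accepting $x$ thus gives a solution. Conversely, a solution gives such an audience when $\bot$ is ranked lowest.

For the second form use instead a path
$$x_\ell\to x'_\ell\to x_{\ell-1}\to x'_{\ell-1}\to\dots\to x_1\to x'_1$$
of arguments with value $\bot$, and let $y_i$ attack $x_i$. Put $x=x_1$ and $x'=x'_1$. Again $x$ is accepted exactly when every $y_i$ is rejected. Both forms have surplus $\ell-1$ and at most $2M+3\ell\le5M$ arguments. ∎

## 4. An Example of a Dispute with No Short Summary

Part of the appeal of the dichromatic theory is that a chain of any length can be replaced by its parity. One might hope that a polychromatic dispute with few lines could likewise be replaced by a short record. The following example shows that it cannot.

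Let $\varphi$ be a formula in conjunctive normal form on variables $X_1,\dots,X_m$, where $m\ge2$. Suppose that every clause has at least two literals, all on different variables. Take values $u_i,v_i$ for each variable. Represent a truth assignment $\alpha$ by the partial order $P_\alpha$ which puts $v_i<u_i$ if $X_i$ is true, and $u_i<v_i$ if it is false.

Make one word for each literal. The word of $X_i$ begins $u_iv_i$, and the word of $\neg X_i$ begins $v_iu_i$. Now go through the clauses in order. For a clause $\lambda_1\vee\dots\vee\lambda_r$, take new values $z_1,\dots,z_r$ and append $z_hz_{h+1}$ to the word of $\lambda_h$, where $z_{r+1}=z_1$. Permit each word to stop only at its first or last position. Finally apply Property 9.

**Property 10:** *The resulting VAF has surplus $2m-1$. Its argument $x'$ is acceptable with respect to $P_\alpha$ exactly when $\alpha$ falsifies $\varphi$. In particular, $x'$ is objectively acceptable exactly when $\varphi$ is unsatisfiable.*

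**Proof:** Under $P_\alpha$ the words of true literals stop at once. In a solution, the words of false literals must rise to the end. If some clause is false, this requires $z_1<\dots<z_r<z_1$, so there is no solution.

If every clause is true, each of these cycles lacks a comparison, and the remaining comparisons can be satisfied. Put the $u_i$ and $v_i$ lowest, in accordance with $P_\alpha$, followed by the values of each clause in turn. This is a solution. The first assertion about $x'$ now follows from Property 9, and the second holds because every audience extends some $P_\alpha$. ∎

Each of the $2^{2^m}$ Boolean functions of $m$ variables has a formula of this kind. So any scheme of summaries from which the status of $x'$ under each $P_\alpha$ can be recovered must sometimes use at least $2^m=2^{(s+1)/2}$ bits. This needs no assumption from complexity theory.

There is a conditional counterpart for objective acceptance alone. Dell and van Melkebeek (2014) show that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, satisfiability of $d$-CNF formulas on $m$ variables cannot be reduced in polynomial time to instances of any problem with $O(m^{d-\varepsilon})$ bits, for any $d\ge3$ and $\varepsilon>0$. Unit clauses can be padded using one extra variable, so Property 10 applies for every $d$, and gives:

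**Property 11:** *Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial time procedure reduces objective acceptance to equivalent instances of size polynomial in the surplus.*

## 5. A Factorial Lower Bound

The example stores one bit in each pair of words, so it could at best show that time exponential in $s$ is needed. To match Property 8, the words must carry about $\log s$ bits each, and all these bits must be checked using only $O(s)$ words.

ETH asserts that, for some $\varepsilon>0$, 3-SAT on $m$ variables cannot be solved in time $2^{\varepsilon m}$ times a polynomial (Impagliazzo, Paturi and Zane 2001). I use the following consequence, stated as Lemma 1 in Cygan et al. (2017). *Under ETH there is a $\kappa>0$ such that 3-colourability of $N$-vertex graphs of maximum degree four cannot be decided in time $2^{\kappa N}N^{O(1)}$.*

**Property 12:** *Under ETH there is a $\delta>0$ such that neither objective nor subjective acceptance can be decided in time $2^{\delta s\log s}n^{O(1)}$. This holds for trees in which only one argument has more than one attacker, and also for trees in which no argument has more than two attackers. In both cases we may require $n=O(s^{3/2})$.*

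The proof passes through a problem on a grid.

**Definition 13:** A *grid problem* of side $q$ has $q\times q$ cells and at most $q$ symbols. An *entry* is a cell together with a symbol. Certain pairs of entries, whose cells are distinct and share a row or column, are *forbidden*. Each row and each column has at most $q^2$ forbidden pairs. A *solution* gives every cell a symbol without creating a forbidden pair.

The first step packs the colours of several vertices into one symbol, a familiar device in bounds of this kind (Lokshtanov, Marx and Saurabh 2018; Cygan et al. 2017).

**Property 14:** *For large $N$, an $N$-vertex graph of maximum degree four can be converted in polynomial time into a grid problem of side $q=\lceil20\sqrt{N/\log N}\,\rceil$ which is solvable exactly when the graph is 3-colourable.*

**Proof:** Divide the vertices into groups $R_1,\dots,R_q$ of size at most $m=\lceil N/q\rceil$. At most $4m$ edges meet any group, so each edge shares a group with fewer than $8m$ others. We can therefore divide the edges greedily into $8m$ classes, so that no two edges of a class meet the same group. Merge these classes into sets $C_1,\dots,C_q$, each made of at most $\beta=\lceil8m/q\rceil$ classes.

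Let cell $(r,c)$ *hold* the vertices of $R_r$ which are ends of edges in $C_c$. It holds at most $2\beta$ vertices. If the graph induced on them has no proper 3-colouring, output a trivially unsolvable problem. Otherwise take $D=9^\beta$ symbols, and for each cell fix a map from the symbols onto the proper 3-colourings of the vertices it holds.

Forbid two entries in a row if they give some vertex different colours. Forbid two entries in column $c$ if they give the same colour to the two ends of an edge in $C_c$. All cells holding a given vertex lie in one row, and both ends of every edge in $C_c$ are held in column $c$. So the problem is solvable exactly when the graph is 3-colourable.

It remains to check the sizes. For large $N$,
$$\beta\le\frac{8N}{q^2}+2\le\frac{\log N}{50}+2,\qquad D\le81N^{1/15},$$
and hence $\beta D^2\le q$. A vertex is held by at most four cells, so at most $6m\le q\beta$ pairs of cells in a row are constrained. Each $C_c$ has at most $q\beta$ edges, which gives the same bound for columns. Each row or column therefore has at most $q\beta D^2\le q^2$ forbidden pairs. ∎

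The next step is the heart of the proof. We fix a stock of symbols in advance, and let each symbol choose its cell. Guessing multiplicities in this way is an idea from the lower bound for subgraph isomorphism of Cygan et al. (2017). Here one word will choose the row of a symbol and another its column. The words enforce only an inequality between these two choices, but counting along a diagonal turns it into an equality.

**Property 15:** *A grid problem of side $q$ can be converted into at most $8^{q^2}$ stopping problems, each in polynomial time, so that it is solvable exactly when at least one of them is. Each has between $2q^2$ and $12q^2$ words, of length at most $4q$.*

**Proof:** *Tokens.* For $2\le d\le2q$, *diagonal* $d$ consists of the cells $(r,c)$ with $r+c=d$. Their rows form an interval $I_d$, and their columns form the same interval. Note that $\min I_d+\max I_d=d$.

For each diagonal choose a multiset of $|I_d|$ symbols. The number of choices is at most
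$$\prod_d2^{|I_d|+q}\le8^{q^2}.$$
We make one stopping problem for each choice. Regard the members of the multisets as $q^2$ distinct *tokens*, each having a diagonal and a symbol. A *placement* puts one token on every cell, each token on its own diagonal, without creating a forbidden pair. It suffices to build a stopping problem which is solvable exactly when a placement exists.

*Stages.* There are $2q$ *stages*: the rows in increasing order, followed by the columns in increasing order. A token is *present* at a stage if that row or column meets its diagonal. The cell where they meet, with the token's symbol, is its entry at that stage. Two distinct tokens present at a stage *clash* there if they have the same diagonal, or if their entries form a forbidden pair.

For each stage $g$ we build a directed graph $H_g$ whose vertices are new values. It has vertices $a(t,g)$ and $b(t,g)$ for every token $t$ present, and the following further vertices and arcs.

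- For each diagonal meeting $g$, list its tokens as $t_1,\dots,t_k$, and take new vertices $p_1,\dots,p_k,p'_1,\dots,p'_k$. Whenever the indices exist, add the arcs
$$a(t_i,g)\to p_i,\qquad p_i\to p_{i+1},\qquad p_i\to b(t_{i+1},g),$$
$$a(t_i,g)\to p'_i,\qquad p'_i\to p'_{i-1},\qquad p'_i\to b(t_{i-1},g).$$
- For each entry $\eta$ in the row or column $g$, take new vertices $o(\eta)$ and $o'(\eta)$. If token $t$ has entry $\eta$, add $a(t,g)\to o(\eta)$ and $o'(\eta)\to b(t,g)$. For each forbidden pair $\{\eta,\theta\}$ in $g$, add $o(\eta)\to o'(\theta)$ and $o(\theta)\to o'(\eta)$.

Discard any isolated vertices. The graph $H_g$ is acyclic, every $a(t,g)$ is a source, and every $b(t,g)$ is a sink. By construction:

($*$) *$H_g$ has a path from $a(t,g)$ to $b(t',g)$ exactly when $t$ and $t'$ clash at $g$.*

There are at most eight arcs for each token and two for each forbidden pair, so $H_g$ has at most $10q^2$ arcs.

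*Words.* Number the arcs of each $H_g$. For $h\le10q^2$, the $h$th *wiring word* goes through the stages in order, listing the tail and then the head of the $h$th arc of each stage which has one. Empty words are discarded. A wiring word may stop only at its last position. In this way the same $10q^2$ words serve for all the stages.

For a token $t$ on diagonal $d$, take new *link* values $e(t,r)$ and $f(t,r)$ for each $r\in I_d$ other than the least. The *row word* of $t$ is the concatenation, over $r\in I_d$ in increasing order, of
$$e(t,r)\quad f(t,r)\quad a(t,\text{row }r)\quad b(t,\text{row }r).$$
Its *column word* is the concatenation, over $c\in I_d$ in increasing order, of
$$f(t,d+1-c)\quad e(t,d+1-c)\quad a(t,\text{column }c)\quad b(t,\text{column }c).$$
In each word the two link values are omitted from the first block. The remaining link values all exist, since $c\mapsto d+1-c$ permutes $I_d\setminus\{\min I_d\}$. The permitted positions in both words are those of the values $a(t,g)$. The number and lengths of the words are as stated.

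*A solution gives a placement.* Take a solution, and let the words of $t$ stop in row $\rho(t)$ and column $\gamma(t)$. The wiring words force $u<v$ for every arc $u\to v$ of every $H_g$. If the words of two clashing tokens both stopped at stage $g$, then ($*$) would give
$$b(t,g)<a(t,g)<b(t',g)<a(t',g)<b(t,g).$$
So tokens stopping at the same stage do not clash. In particular, each of $\rho$ and $\gamma$ maps the tokens of diagonal $d$ bijectively onto $I_d$. Summing over these tokens,
$$\sum_t\bigl(\rho(t)+\gamma(t)\bigr)=2\sum_{r\in I_d}r=d\,|I_d|.$$

Suppose that some term exceeds $d$, and write $r=\rho(t)$. Then $r>d-\gamma(t)\ge\min I_d$, so the row word forces $e(t,r)<f(t,r)$. But $d+1-r\le\gamma(t)$, so the column word forces $f(t,r)<e(t,r)$. This is impossible. Every term is therefore at most $d$, and so every term equals $d$.

Put $t$ on cell $(\rho(t),\gamma(t))$. This cell is on its diagonal, and every cell receives one token. Tokens in the same row or column stop at the same stage, and so do not form a forbidden pair.

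*A placement gives a solution.* Let $t$ be placed on $(\rho(t),\gamma(t))$. We make its words stop at these two stages, and say that they *pass* their earlier stages. The audience will consist of one block of values for each stage, with earlier stages ranked lower.

Before its stop, the row word of $t$ contains the link pairs with $r\le\rho(t)$. Before its stop, the column word contains those with
$$r\ge d+1-\gamma(t)=\rho(t)+1.$$
So each link pair is needed by exactly one word. Put it at the bottom of the block for the stage at which that word meets it, in the order which that word requires.

The rest of block $g$ consists of the vertices of $H_g$. Add to $H_g$ a *forward* arc $a(t,g)\to b(t,g)$ for each token passing $g$, and a *backward* arc $b(t,g)\to a(t,g)$ for each token stopping there. I claim that the result is acyclic.

Without the backward arcs it is acyclic, the $a(t,g)$ being sources and the $b(t,g)$ sinks. A cycle would therefore contain a stretch from the head $a(t,g)$ of a backward arc to the tail $b(t',g)$ of the next, which might be the same arc. Both $t$ and $t'$ stop at $g$. A forward arc joins a source to a sink, so it could occur in this stretch only as the whole of it. That is impossible, since $t$ does not pass $g$. The stretch thus lies in $H_g$, and by ($*$) the tokens clash. But distinct tokens in one row or column of a placement have different diagonals and do not form a forbidden pair. This proves the claim.

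Order the rest of each block topologically. Every wiring word now rises to its end, and every row and column word stops where intended. ∎

**Proof of Property 12:** Given an $N$-vertex graph of maximum degree four, apply Properties 14, 15 and 9. We obtain at most $8^{q^2}$ *VAFs*, of whichever of the two shapes we choose, each with
$$2q^2-1\le s<12q^2,\qquad n=O(q^3)=O(s^{3/2}).$$
The graph is 3-colourable exactly when $x$ is subjectively acceptable in one of them. Equivalently, $x'$ fails to be objectively acceptable in one of them.

Now $q^2=(400+o(1))N/\log N$. Hence $8^{q^2}=2^{o(N)}$ and $s\log s\le(4800+o(1))N$. An algorithm for either acceptance problem with time $2^{\delta s\log s}n^{O(1)}$ would decide 3-colourability in time $2^{(4800\delta+o(1))N}$. For $\delta=\kappa/5000$ this contradicts ETH. ∎

## 6. Concluding Remarks

In this paper I have asked how far the analysis of *VAFs* by chains can be taken. Additional values alone do little harm: a polychromatic cycle still obeys a parity rule, provided we look back as far as the first repeated value. Additional attacks can also be handled, in the absence of monochromatic cycles, at a cost which separates into a fixed polynomial in the number of arguments and a factor $2^{O(s\log s)}$.

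The main result is that, under ETH, this factor is optimal up to the constant in its exponent, which I have not determined. The hard disputes need no cycles, and need only one argument with several attackers. Their difficulty comes entirely from the values which otherwise separate lines of argument have in common.
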